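\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{^\star}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Private Stochastic Convex Optimization in $\ell_1$ Geometry:\\ Short Proofs from One Frank-Wolfe Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Feldman, Koren and Talwar showed that $(\eps,\delta)$-private stochastic convex optimization in $\ell_1$ geometry is possible with excess population loss $\sqrt{\log(d)/n}+\sqrt d/\eps n$ and $n^{3/2}$ gradient queries, up to logarithmic factors. For smooth losses they obtained $\sqrt{\log(d)/n}+(\log(d)/\eps n)^{2/3}$ in linear time. We derive both theorems, with smaller logarithmic factors, from the textbook Frank-Wolfe inequality. For non-smooth losses we apply it to an average of gradients. The proof involves no empirical risk minimizer and no stability theorem, because monotonicity of subgradients lets us compare the sample with the population at just one point per phase. For smooth losses we apply it to the iterates. One running sum over equal batches then replaces both the binary trees and amplification by shuffling.
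\end{abstract}

\section{Introduction}

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ independent samples from a distribution $P$. It must privately choose a point in a convex set $\X\subset\R^d$ at which the population loss $F(x)=\E_{z\sim P}f(x;z)$ is nearly minimal. The Euclidean rates were determined by Bassily et al.~\cite{BFTT19}. Asi, Feldman, Koren and Talwar~\cite{AFKT21} settled the $\ell_1$ case with two algorithms, one for non-smooth and one for smooth losses, whose analyses have little in common.

This paper gives short proofs of their two main theorems, in the following slightly stronger forms. Throughout, $d\ge2$, $0<\eps\le1$ and $0<\delta\le1/2$. Expectations are over both the sample and the algorithm.

\begin{theorem}[non-smooth functions]\label{thm:nonsmooth}
Let $\X$ be compact and convex with $\ell_1$ diameter at most $D$. Suppose each $f(\cdot;z)$ is convex and $L$-Lipschitz in $\norm\cdot_1$. Some $(\eps,\delta)$-DP algorithm makes at most $\min(n^{3/2},n^2\eps/\sqrt d)$ gradient queries and returns $\hat x\in\X$ with
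\[
\E F(\hat x)-\min_\X F\le LD\cdot O\left(\sqrt{\frac{\log d}{n}}+\frac{\sqrt{d\log(1/\delta)}\,\log d}{n\eps}\right).
\]
\end{theorem}

\begin{theorem}[smooth functions]\label{thm:smooth}
Let $\X$ be the unit $\ell_1$-ball. Suppose each $f(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth in $\norm\cdot_1$. Some one-pass, linear-time $(\eps,\delta)$-DP algorithm returns $\hat x\in\X$ with
\[
\E F(\hat x)-\min_\X F\le (L+\beta)\cdot O\left(\sqrt{\frac{\log d}{n}}+\bigg(\frac{\sqrt{\log(1/\delta)}\,\log d}{n\eps}\bigg)^{2/3}\right).
\]
\end{theorem}

Relative to~\cite{AFKT21}, Theorem~\ref{thm:nonsmooth} saves $\sqrt{\log d}$ in the privacy term and every logarithm in the query count, and Theorem~\ref{thm:smooth} has no factors of $\log n$. The first proof also covers their extension to $\ell_p$ for $1<p\le2$. Both rates are optimal up to logarithms (the second in high dimension) by the lower bounds in~\cite{AFKT21}, which we do not revisit. We now describe the two arguments and their sources.

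\paragraph{Monotonicity in place of stability.}
An algorithm that reuses its samples may overfit them, since uniform convergence is too slow in this setting~\cite{Fel16}. The remedy in~\cite{AFKT21} is to run the localization scheme of Feldman, Koren and Talwar~\cite{FKT20} and solve a regularized empirical problem in each phase. The analysis of a phase has four parts. It confines the empirical minimizer to a ball where the regularizer is Lipschitz, proves a rate for mirror descent under relative strong convexity, converts that rate into a distance bound, and invokes the stability theorem of Shalev-Shwartz et al.~\cite{SSSS09} to pass to the population.

We keep the phases and the standard privacy bound for subsampled Gaussian noise, and replace these four parts by Lemma~\ref{lem:prox}. Let $y$ be the proximal point of the \emph{population} loss that a phase aims for. It does not depend on the sample $S$ of that phase, so the empirical gradient $\nabla f(y;S)$ is an average of independent vectors. The iterates $x$ do depend on $S$, but all we need about them is
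\[
\ip{\nabla f(x;S)-\nabla f(y;S)}{x-y}\ge0,
\]
which holds for every $x$ and every $S$. This says that $\nabla f(x;S)$ is at least as good a Frank-Wolfe direction as $\nabla f(y;S)$, for a smooth potential that measures the distance to $y$. Averaging noisy gradients therefore brings us close to $y$.

\paragraph{A running sum in place of trees.}
For smooth losses, \cite{AFKT21} distribute batches of varying size over a sequence of binary trees, and prove privacy by composing within subtrees and shuffling across them. We estimate $t\nabla F(x_t)$ by a telescoping sum to which every sample contributes one bounded term. The sum has low sensitivity, so privacy follows from composition alone. Its error is a martingale, so accuracy follows from Azuma's inequality.

\paragraph{Related work.}
The other proof we know of the rate in Theorem~\ref{thm:nonsmooth} is by Gopi et al.~\cite{GLLST23}. Their regularized exponential mechanism has no phases, and its privacy term is smaller than ours by $\sqrt{\log d}$. However, it rests on isoperimetric-type inequalities for log-concave measures, needs a sampler, and does not give the bound on gradient queries.

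Localizing around population minimizers is due to Asi, Liu and Tian~\cite{ALT24}, who work in Euclidean space and still use an empirical solver followed by a generalization bound. Concentration of subgradients at a population minimizer is used by Carmon, Livni and Yehudayoff~\cite{CLY24} to study non-private empirical risk minimization. Our inner loop is a weighted form of regularized dual averaging~\cite{Xia10}, and reading such a method as Frank-Wolfe in the dual goes back to Bach~\cite{Bac15}. Our contribution is to run that dual analysis against the empirical gradient at the population proximal point, so that one calculation controls both optimization and generalization.

In the smooth case, private selection of Frank-Wolfe vertices comes from Talwar, Thakurta and Zhang~\cite{TTZ15}. The estimator is the recursive one of~\cite{CO19,XSZ20,ZSM20}, used privately by Bassily, Guzm\'an and Nandi~\cite{BGN21} and, with large batches in Euclidean space, by Choquette-Choo, Ganesh and Thakurta~\cite{CGT24}. Closest to our algorithm is that of Han et al.~\cite{HLL22}. They write the estimator as a running sum, take one sample per step, and obtain the suboptimal rate $\widetilde O(\log d/\eps\sqrt n)$. What we add is that batching this method already gives the optimal rate.

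\section{Preliminaries}

\subsection{Stochastic Convex Optimization}

Let $x\opt$ minimize $F$ over $\X$, and let $\diam_p$ denote $\ell_p$ diameter. For an $L$-Lipschitz loss, a gradient query returns a subgradient $\nabla f(x;z)$ of dual norm at most $L$. We write $\nabla f(x;S)$ for its average over $z\in S$. A function $\phi$ is $\beta$-smooth in $\norm\cdot$ if $\norm{\nabla\phi(u)-\nabla\phi(u')}_*\le\beta\norm{u-u'}$, and then
\begin{equation}\label{eq:smooth}
\phi(u+e)\le\phi(u)+\ip{\nabla\phi(u)}{e}+\tfrac\beta2\norm e^2 .
\end{equation}
Both proofs rely on the usual Frank-Wolfe calculation (see~\cite{Jag13}), written here for arbitrary directions. We set $\gamma_t=2/(t+1)$ throughout.

\begin{lemma}\label{lem:fw}
Let $\phi$ be convex and $\beta$-smooth on a convex set containing $u,u_1,w_1,\dots,w_T$, and let $u_{t+1}=(1-\gamma_t)u_t+\gamma_tw_t$. Then
\[
\phi(u_{T+1})-\phi(u)\le\frac{2}{T(T+1)}\sum_{t=1}^T\Big(t\,\ip{\nabla\phi(u_t)}{w_t-u}+\beta\norm{w_t-u_t}^2\Big).
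\]
\end{lemma}
\begin{proof}
Put $a_t=\phi(u_t)-\phi(u)$. Convexity gives $\ip{\nabla\phi(u_t)}{u-u_t}\le-a_t$, so by~\eqref{eq:smooth},
\[
a_{t+1}\le(1-\gamma_t)a_t+\gamma_t\ip{\nabla\phi(u_t)}{w_t-u}+\tfrac\beta2\gamma_t^2\norm{w_t-u_t}^2 .
\]
Multiply by $t(t+1)/2$. The coefficient of $a_t$ becomes $t(t-1)/2$, and the sum over $t$ telescopes.
\end{proof}

We also use two textbook facts from convex analysis.

\begin{fact}[{\cite[Chapter 5]{Bec17}}]\label{fact:dual}
Let $1<p\le2$ and $1/p+1/q=1$, and fix a point $x_0$ of the compact convex set $\X$. The function $h(x)=\norm{x-x_0}_p^2/(2(p-1))$ is $1$-strongly convex in $\norm\cdot_p$. Hence $h^*(\theta)=\max_{x\in\X}\{\ip\theta x-h(x)\}$ is convex and $1$-smooth in $\norm\cdot_q$, the maximizer is $\nabla h^*(\theta)$, and for all $y\in\X$,
\[
\Delta(y,\theta):=h(y)+h^*(\theta)-\ip\theta y\ \ge\ \tfrac12\norm{y-\nabla h^*(\theta)}_p^2 .
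\]
Moreover, $\Delta(y,\theta)=0$ when $y=\nabla h^*(\theta)$.
\end{fact}

\begin{fact}[\cite{Ber73,RW82}]\label{fact:sub}
Let each $f(\cdot;z)$ be convex and $L$-Lipschitz on $\R^d$. Every $\bar g\in\partial F(y)$ equals $\E_{z\sim P}\,g(z)$ for some measurable selection $g(z)\in\partial f(y;z)$.
\end{fact}

For differentiable losses this just says $\nabla F=\E\nabla f$. If a loss is given only on $\X$, we apply the fact to its convex $L$-Lipschitz extension $x\mapsto\min_{u\in\X}\{f(u;z)+L\norm{x-u}\}$, which the algorithm never queries.

\subsection{Differential Privacy}

An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\eps\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one entry. It is $\eps$-DP if this holds with $\delta=0$. Each of our two proofs uses one standard privacy bound.

\begin{fact}[subsampled Gaussian mechanism]\label{fact:gauss}
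There is a universal constant $c$ with the following property. Let $|S|=Nb$ with $N\ge10$, and suppose $\norm{\nabla f(x;z)}_2\le L_2$ for all $x,z$. In each of $N^2$ rounds, choose $x$ based on earlier outputs, draw a uniformly random $B\subset S$ of size $b$, and output $\nabla f(x;B)+\mathcal N(0,\sigma^2I_d)$, where $\sigma=cL_2\sqrt{\log(1/\delta)}/(b\eps)$. The sequence of outputs is $(\eps,\delta)$-DP.
\end{fact}

This is the moments accountant~\cite{ACG16} for batches of fixed size~\cite{BDRS18}. See~\cite[Theorem 3.1]{KLL21}, whose requirement that $\eps$ lie below a constant we have absorbed into $c$.

\begin{fact}[{composition \cite[Section 3.5]{DR14}}]\label{fact:comp}
An adaptive composition of $T$ mechanisms, each $\eps_0$-DP, is $\eps$-DP if $\eps_0=\eps/T$. It is $(\eps,\delta)$-DP if $\eps_0=\eps/\sqrt{8T\log(1/\delta)}$.
\end{fact}

\section{An Algorithm for Non-Smooth Functions}

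In this section $1<p\le2$, $\diam_p(\X)\le D$, and each loss is convex and $L$-Lipschitz in $\norm\cdot_p$. We take $q$, $h$ and $\Delta$ from Fact~\ref{fact:dual}. The $\ell_1$ case will follow by choosing $q\approx\log d$.

\subsection{A Private Proximal Step}

Algorithm~\ref{alg:prox} keeps a weighted average of noisy gradients. We show that it approximates a proximal step on the population loss.

\begin{algorithm}[ht]
\caption{Noisy Proximal Step}\label{alg:prox}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$ of size $m=Nb$, dual point $\theta\in\R^d$, step size $\eta$
\STATE Set $v_1=0$, $T=N^2$ and $\sigma=cLd^{1/2-1/q}\sqrt{\log(1/\delta)}/(b\eps)$
\FOR{$t=1$ to $T$}
\STATE $x_t\gets\nabla h^*(\theta-\eta v_t)$
\STATE Draw a uniformly random $B_t\subset S$ of size $b$, and $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$
\STATE $v_{t+1}\gets(1-\gamma_t)v_t+\gamma_tg_t$, where $g_t=\nabla f(x_t;B_t)+\zeta_t$
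\ENDFOR
\RETURN $\theta^+=\theta-\eta v_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prox}
Fix $\theta$ and $\eta>0$, and let $y=\argmin_{x\in\X}\{\eta F(x)+\Delta(x,\theta)\}$. If $S\sim P^m$, then
\[
\E\,\Delta(y,\theta^+)\le\eta^2L^2\cdot O\left(\frac1m+\frac1{N^2}+\frac{qd\log(1/\delta)}{m^2\eps^2}\right).
\]
\end{lemma}

\begin{proof}
Let $\phi(v)=\Delta(y,\theta-\eta v)$, so that we must bound $\E\phi(v_{T+1})$. By Fact~\ref{fact:dual}, $\phi$ is convex and $\eta^2$-smooth in $\norm\cdot_q$, and $\nabla\phi(v_t)=\eta(y-x_t)$.

The optimality condition for $y$ gives $\bar g\in\partial F(y)$ with $y=\nabla h^*(\theta-\eta\bar g)$, so $\phi(\bar g)=0$. Write $\bar g=\E g(z)$ as in Fact~\ref{fact:sub}, and let $\hat g=\frac1m\sum_{z\in S}g(z)$. Since $y$ does not depend on $S$, the difference $\hat g-\bar g$ is a sum of $m$ independent centered vectors of $\ell_q$ norm at most $2L/m$. Add them to $\bar g$ one at a time and apply~\eqref{eq:smooth} at each step, as in~\cite{JN08}. The linear terms have mean zero, so
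\begin{equation}\label{eq:onepoint}
\E\phi(\hat g)\le m\cdot\frac{\eta^2}2\Big(\frac{2L}m\Big)^2=\frac{2\eta^2L^2}m .
\end{equation}
Next, the subgradients of each $f(\cdot;z)$ are monotone, so
\begin{equation}\label{eq:monotone}
\E\big[\ip{\nabla\phi(v_t)}{g_t-\hat g}\bigm|S,v_t\big]
=-\frac\eta m\sum_{z\in S}\ip{x_t-y}{\nabla f(x_t;z)-g(z)}\le0 .
\end{equation}
Finally, $\E\norm{\zeta_t}_q^2\le(\E\norm{\zeta_t}_q^q)^{2/q}\le qd^{2/q}\sigma^2$, so $\E\norm{g_t}_q^2\le G^2:=2L^2+2qd^{2/q}\sigma^2$. Each $v_t$ is zero or a fixed convex combination of the $g_s$, and hence $\E\norm{g_t-v_t}_q^2\le4G^2$.

Apply Lemma~\ref{lem:fw} with $u_t=v_t$, $w_t=g_t$ and $u=\hat g$, and take expectations. By~\eqref{eq:onepoint} and~\eqref{eq:monotone},
\[
\E\phi(v_{T+1})\le\frac{2\eta^2L^2}m+\frac{8\eta^2G^2}{N^2}
=\eta^2L^2\left(\frac2m+\frac{16}{N^2}+\frac{16c^2qd\log(1/\delta)}{m^2\eps^2}\right).\qedhere
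\]
\end{proof}

\subsection{From Proximal Steps to SCO}

Algorithm~\ref{alg:phases} chains these steps. As in~\cite{FKT20,AFKT21}, sample sizes and step sizes shrink geometrically.

\begin{algorithm}[ht]
\caption{Noisy Proximal Point Method}\label{alg:phases}
\begin{algorithmic}[1]
\REQUIRE Dataset of size $n$, point $x_0\in\X$
\STATE Set $R=\min\big(\sqrt n,\ n\eps/\sqrt{qd\log(1/\delta)}\big)$; if $R<16$, return $x_0$
\STATE Set $k=\lfloor\log_2R\rfloor$, $N=2^k$, $\eta=\sqrt q\,DN/L$ and $\theta_0=0$
\FOR{$i=1$ to $k$}
\STATE Let $S_i$ consist of the next $m_i=N\lfloor n/(2^iN)\rfloor$ unused samples
\STATE Let $\theta_i$ be the output of Algorithm~\ref{alg:prox} on $S_i$ and $\theta_{i-1}$, with step size $\eta_i=8^{-i}\eta$
\ENDFOR
\RETURN $\hat x=\nabla h^*(\theta_k)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lp}
Algorithm~\ref{alg:phases} is $(\eps,\delta)$-DP, makes at most $\min(n^{3/2},n^2\eps/\sqrt d)$ gradient queries, and satisfies
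\[
\E F(\hat x)-F(x\opt)\le LD\cdot O\left(\sqrt{\frac qn}+\frac{q\sqrt{d\log(1/\delta)}}{n\eps}\right),\qquad\text{where } q\le\frac2{p-1}.
\]
\end{theorem}

\begin{proof}
The claimed error is $O(LD\sqrt q/R)$, which any point achieves when $R<16$. Assume $R\ge16$. Since $2^iN\le N^2\le n$, we have $n/2^{i+1}\le m_i\le n/2^i$, so there are enough samples. Phase $i$ makes $Nm_i$ queries, for a total of at most $nR\le\min(n^{3/2},n^2\eps/\sqrt d)$. Each phase is $(\eps,\delta)$-DP by Fact~\ref{fact:gauss} with $L_2=Ld^{1/2-1/q}$. The phases use disjoint samples, so the whole algorithm is $(\eps,\delta)$-DP.

Let $y_0=x\opt$ and $y_i=\argmin_{x\in\X}\{\eta_iF(x)+\Delta(x,\theta_{i-1})\}$, and put $\Delta_i=\Delta(y_i,\theta_i)$. Then $\Delta_0=h(x\opt)\le qD^2/2$. For $i\ge1$ the sample $S_i$ is independent of $\theta_{i-1}$, so Lemma~\ref{lem:prox} and $N\le R$ give
\[
\E\Delta_i=O(4^i\eta_i^2L^2/N^2).
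\]
Comparing $y_i$ with $y_{i-1}$ in the problem that defines $y_i$, and using $\Delta\ge0$, we get $F(y_i)-F(y_{i-1})\le\Delta_{i-1}/\eta_i$. By Fact~\ref{fact:dual}, with $\eta_{k+1}=\eta_k/8\le\eta/N^3$,
\[
F(\hat x)-F(y_k)\le L\sqrt{2\Delta_k}\le\Delta_k/\eta_{k+1}+\eta_{k+1}L^2/2 .
\]
Summing these inequalities,
\[
\E F(\hat x)-F(x\opt)\le\sum_{i=0}^k\frac{\E\Delta_i}{\eta_{i+1}}+\frac{\eta L^2}{N^3}
\le\frac{4qD^2}\eta+O\Big(\frac{\eta L^2}{N^2}\Big)\sum_{i\ge0}2^{-i}
=O\Big(\frac{LD\sqrt q}N\Big).
\]
This is the claim, because $N>R/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
Take $q=2+\log d$. Then $\norm x_p\le\norm x_1$ and $\norm g_q\le d^{1/q}\norm g_\infty\le e\norm g_\infty$. So Theorem~\ref{thm:lp} applies with diameter $D$ and Lipschitz constant $eL$.
\end{proof}

\section{A Linear-Time Algorithm for Smooth Functions}\label{sec:smooth}

Now let $\X=\mathsf{conv}\{c_1,\dots,c_M\}$ with $M\ge2$ and $\diam_1(\X)\le D$. Each loss is convex, $L$-Lipschitz and $\beta$-smooth in $\norm\cdot_1$, and we write $H=L+2\beta D$. Algorithm~\ref{alg:fw} is the Frank-Wolfe method, with vertices chosen by the exponential mechanism~\cite{MT07}.

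\begin{algorithm}[ht]
\caption{Private Frank-Wolfe with a Running Sum}\label{alg:fw}
\begin{algorithmic}[1]
\REQUIRE Dataset of size $n$, number of steps $T\le n$, parameter $\eps_0$, point $x_0\in\X$
\STATE Form disjoint batches $S_1,\dots,S_T$ of size $b=\lfloor n/T\rfloor$
\STATE Set $x_1=x_0$, $v_0=0$ and $\tau=2HD/(b\eps_0)$
\FOR{$t=1$ to $T$}
\STATE $v_t\gets v_{t-1}+t\,\nabla f(x_t;S_t)-(t-1)\nabla f(x_{t-1};S_t)$
\STATE Choose $w_t=c_j$ with probability $\pi_j\propto\exp(-\ip{v_t}{c_j}/\tau)$
\STATE $x_{t+1}\gets(1-\gamma_t)x_t+\gamma_tw_t$
\ENDFOR
\RETURN $\hat x=x_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:polytope}
Algorithm~\ref{alg:fw} makes at most $2n$ gradient queries. For suitable $T$ and $\eps_0$ it is $(\eps,\delta)$-DP and
\[
\E F(\hat x)-F(x\opt)\le HD\cdot O\left(\sqrt{\frac{\log d}n}+\bigg(\frac{\sqrt{\log(1/\delta)}\,\log M}{n\eps}\bigg)^{2/3}\right).
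\]
For another choice it is $\eps$-DP, and the last term becomes $\sqrt{\log(M)/n\eps}$.
\end{theorem}

Theorem~\ref{thm:smooth} is the case $M=2d$ and $D=2$, where the algorithm uses $O(nd)$ arithmetic operations.

\begin{proof}
We have $v_t=\frac1b\sum_{s\le t}\sum_{z\in S_s}r_s(z)$, where $r_s(z)=s\nabla f(x_s;z)-(s-1)\nabla f(x_{s-1};z)$. Since $\norm{x_s-x_{s-1}}_1\le2D/s$,
\begin{equation}\label{eq:term}
\norm{r_s(z)}_\infty\le L+(s-1)\beta\cdot 2D/s\le H .
\end{equation}

\emph{Privacy.} Fix $w_1,\dots,w_{t-1}$, and with them $x_1,\dots,x_t$. By~\eqref{eq:term}, replacing one sample moves $v_t$ by at most $2H/b$ in $\ell_\infty$. If $\pi'$ is the resulting law of $w_t$, the numbers $\log(\pi_j/\pi'_j)$ therefore lie in an interval of length $2HD/(b\tau)=\eps_0$. This interval contains $0$, as $\pi$ and $\pi'$ both sum to one. So each step is $\eps_0$-DP, and Fact~\ref{fact:comp} applies.

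\emph{Utility.} For $z\in S_s$, the mean of $r_s(z)$ given the past is $s\nabla F(x_s)-(s-1)\nabla F(x_{s-1})$. These means telescope. Thus each coordinate of $v_t-t\nabla F(x_t)$ is a sum of $tb$ martingale differences, each confined to an interval of length $2H/b$. By the Azuma-Hoeffding bound it is sub-Gaussian with variance proxy $tH^2/b$, and so
\[
\E\norm{v_t-t\nabla F(x_t)}_\infty\le H\sqrt{2t\log(2d)/b}.
\]
The entropy of $\pi$ is at most $\log M$, so
\[
\sum_j\pi_j\ip{v_t}{c_j}=\tau\sum_j\pi_j\log\frac1{\pi_j}-\tau\log\sum_je^{-\ip{v_t}{c_j}/\tau}\le\tau\log M+\min_j\ip{v_t}{c_j}.
\]
As $\min_j\ip{v_t}{c_j}\le\ip{v_t}{x\opt}$, the last two bounds give
\[
\E\big[t\,\ip{\nabla F(x_t)}{w_t-x\opt}\big]\le\tau\log M+HD\sqrt{2T\log(2d)/b}.
\]
Lemma~\ref{lem:fw} with $\phi=F$ and $u=x\opt$, together with $Tb\ge n/2$, now yields
\begin{equation}\label{eq:master}
\E F(\hat x)-F(x\opt)\le4HD\sqrt{\frac{\log(2d)}n}+\frac{8HD\log M}{n\eps_0}+\frac{2\beta D^2}T .
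\end{equation}

\emph{Parameters.} Take $\eps_0$ from Fact~\ref{fact:comp}. For $(\eps,\delta)$-DP, the last two terms of~\eqref{eq:master} are $HD\cdot O(a\sqrt T+1/T)$ with $a=\sqrt{\log(1/\delta)}\log(M)/n\eps$, and we set $T=\min(n,\lceil a^{-2/3}\rceil)$. For $\eps$-DP they are $HD\cdot O(aT+1/T)$ with $a=\log(M)/n\eps$, and we set $T=\min(n,\lceil a^{-1/2}\rceil)$. This proves both bounds when $a\le1$, since a term $HD/n$ is absorbed by the first term of~\eqref{eq:master}. When $a>1$ they follow from $F(\hat x)-F(x\opt)\le LD$.
\end{proof}

Theorems~\ref{thm:nonsmooth} and~\ref{thm:smooth} are now proved. Section 4 of~\cite{AFKT21} also tracks how the privacy term varies when $\beta$ is far from $L/D$. Appendix~\ref{app:beta} recovers that refinement from the result above. We use shuffling only there, and only when $\beta>L/D$.

\appendix

\section{Rates for General Smoothness Parameters}\label{app:beta}

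This appendix is not needed for Theorems~\ref{thm:nonsmooth} and~\ref{thm:smooth}. It gives bounds that imply those of \cite[Section 4]{AFKT21} in the parameter ranges considered there.

\begin{proposition}
In the setting of Section~\ref{sec:smooth}, let $r=\beta D/L>0$, $n\ge3$ and $\delta\le1/n$. With $2n$ gradient queries one can achieve expected excess loss
\[
LD\cdot O\Big((1+r)\log n\,\sqrt{\log(dM)/n}+\alpha+Q\Big).
\]
Under $\eps$-DP, $\alpha=\log(M)/n\eps$ and $Q=(r\alpha\log n)^{1/2}$. Under $(\eps,\delta)$-DP, $\alpha=\log(1/\delta)\log(M)/n\eps$ and $Q=(r\alpha^2\log n)^{1/3}$.
\end{proposition}

We use the following case of \cite[Theorem 3.8]{FMT21}. For a universal constant $c_0\in(0,1)$, put
\[
\eps'=\min\big(1,\ c_0\eps\sqrt{J/\log(1/\delta)}\big),\qquad\delta'=c_0\delta/J .
\]
If $J\ge c_0^{-2}\log(1/\delta)$, then applying $J$ adaptively chosen $(\eps',\delta')$-DP local randomizers to $J$ records, taken in uniformly random order, is $(\eps,\delta)$-DP.

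\begin{proof}
If $r\le1$ then $H\le3L$, and the last term of~\eqref{eq:master} is $2LDr/T$. It suffices to replace $a$ by $a/r$ in the two choices of $T$ that follow~\eqref{eq:master}.

Let $r>1$ and $J=\lceil r\log n\rceil$. We may assume $J^2\log(dM)\le n$, as otherwise the bound is trivial. Permute the data at random and form $J$ blocks of size $\lfloor n/J\rfloor$. Starting from any $u_0\in\X$, let $u_j$ be the output of Algorithm~\ref{alg:fw} on block $j$ over the polytope $(1-1/r)u_{j-1}+\X/r$. This polytope has diameter at most $D/r$, so Theorem~\ref{thm:polytope} applies with $H=3L$. Write its error bound as $(LD/r)\mathcal E$. Comparing $u_j$ with $(1-1/r)u_{j-1}+x\opt/r$ gives
\[
\E F(u_j)-F(x\opt)\le(1-1/r)\big(\E F(u_{j-1})-F(x\opt)\big)+(LD/r)\mathcal E,
\]
so $\E F(u_J)-F(x\opt)\le LD(1/n+\mathcal E)$. For pure privacy, make each stage $\eps$-DP. The blocks are disjoint and $\mathcal E=O(\sqrt{J\log(d)/n}+\sqrt{J\alpha})$, as required.

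For approximate privacy, make each stage $(\eps',\delta')$-DP. If $J<c_0^{-2}\log(1/\delta)$, then $\eps'\le\eps$ and disjointness again suffices. Otherwise, consider the record on which two datasets differ. It has no effect if it lands in no block. If it lands in one, condition on its position $\ell$ within the block, and on the locations of all records that are not at position $\ell$ of a block. The remaining $J$ records are in uniformly random order, and stage $j$ is a local randomizer of the $j$th of them. The result quoted above gives $(\eps,\delta)$-DP.

Since $J\le n\le1/\delta$, we have
\[
\mathcal E=O\left(\sqrt{\frac{J\log d}n}+\bigg(\frac{J\sqrt{\log(1/\delta)}\,\log M}{n\eps'}\bigg)^{2/3}\right).
\]
If $\eps'<1$, the second term is $O((J\alpha^2)^{1/3})=O(Q)$. If $\eps'=1$, then $\log(1/\delta)\le J$, and that term is at most $J(\log(M)/n)^{2/3}\le J\sqrt{\log(M)/n}$.
\end{proof}

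\end{document}
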